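# The Limits of Scaled Lipschitz Continuity: Second-Order Tâtonnement Beyond Additive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, He, Jiang and Ye base their interior-point price updates for Fisher markets on the scaled Lipschitz continuity (SLC) of additive homogeneous utilities. We determine how much of this regularity is available for arbitrary concave homogeneous utilities on $n$ goods. Each utility may be changed by a factor $e^{\pm\epsilon}$, where $\epsilon$ is below an absolute constant.

We construct a linear buyer, subject to fewer than $4n$ homogeneous linear inequalities, who resists every such regularization. The SLC constant in the maximum norm is always $\Omega(\sqrt n/\epsilon^2)$. Moreover, for some supply and starting price, an exact barrier Newton step leaves 90% of the error, although every price is within relative distance $O(\epsilon/\sqrt n)$ of its target. Both bounds are tight up to a logarithmic factor.

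In the $\ell_a$ norm there is a threshold at $a=6$. The best worst-case SLC constant is $\Theta(\epsilon^{-2})$ for fixed $a<6$, and is $\epsilon^{-2}n^{1/2-3/a}$ up to a factor $O(\log n)$ for fixed $a>6$. We also extend the row-sum preconditioner to all concave homogeneous utilities after regularization, and show that buyers of network flow escape the lower bounds. Our bounds concern single steps, not iteration counts.

## 1. Introduction

A Fisher market has $n\ge2$ divisible goods with supplies $s\in\mathbb R^n_{++}$, and buyers with budgets $w_i>0$ that sum to one. Buyer $i$ has a nonzero utility $u_i\ge0$ that is continuous, concave and homogeneous of degree one. The buyer's *unit cost* and *dual function* are
$$\chi_i(p)=\min\{\langle p,x\rangle: x\ge0,\ u_i(x)\ge1\},\qquad f_i=-\log\chi_i .$$
Equilibrium prices minimize the potential
$$\varphi(p)=\langle s,p\rangle+\sum_iw_if_i(p).$$
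Where it exists, $-\nabla\varphi$ is the excess demand. A second-order tâtonnement applies Newton steps to $\varphi$ plus a barrier. It therefore depends on how far prices can move before the Jacobian of demand changes.

### 1.1. Related work and motivation

Zhang et al. (2025) study powers of constant-elasticity-of-substitution (CES) utilities. With $P=\operatorname{diag}(p)$, they prove
$$|\nabla^3f(p)[q,q,q]|\le T\|P^{-1}q\|_2^3,\tag{1.1}$$
where $T$ does not depend on $n$. This bound yields their SLC property, on which they build a short-step barrier method. They also precondition the Newton systems by the row sums of the scaled Hessian. They then regularize linear utilities, consider homogeneous linear constraints and flow markets, and ask about going beyond short steps.

For CES buyers, (1.1) holds even in the maximum norm, and all prices may move by a constant fraction at once. This suggests a question: *can every buyer be made as regular as a CES buyer by a small change of utility?*

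In logarithmic prices, dual functions are Lipschitz in the maximum norm, so this is a smoothing problem. For convex functions, a Lipschitz gradient in that norm costs a factor $\log n$ (Guzmán and Nemirovski 2015). The quantitative lower bounds that we know in this setting concern the coordinate maximum, and grow like powers of $\log n$ (Bentkus 1990, Samakhoana and Grimmer 2025). In Hilbert space, Wells (1973) and Nemirovski and Semenov (1973) showed that uniformly continuous Hessians cannot always be obtained. That Euclidean obstruction does not arise for dual functions. We find a different one, of polynomial size, and identify the norms in which it occurs.

### 1.2. Contributions

Our main contribution is an explicit buyer whose Jacobian, after any accurate regularization, changes sharply over a relative price distance $O(\epsilon/\sqrt n)$. We match the resulting bounds for every order of derivative and every $\ell_a$ norm, up to logarithmic factors.

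The table summarizes the results in the maximum norm for small $\epsilon$. The *Newton radius* is the relative price error from which one barrier Newton step is guaranteed to halve the error. Tildes hide logarithms of $n$, $1/\epsilon$ and the inverse barrier weight.

| Buyers | SLC constant | Newton radius |
|---|---|---|
| CES with a fixed exponent | $O(1)$ | $\Omega(1)$ |
| Network flow, regularized | $O(\epsilon^{-2}\log^4n)$ | $\Omega(\epsilon^3/\log^7n)$ |
| Worst case, optimally regularized | $\widetilde\Theta(\sqrt n/\epsilon^2)$ | $\widetilde\Theta(\epsilon/\sqrt n)$ |

Two parts of the additive theory do extend to all buyers.

- The Euclidean bound (1.1) can always be obtained with $T=O(\epsilon^{-2})$. For comparison, the barrier regularization of Zhang et al. gives $O(n^3/\epsilon^3)$ for linear utilities, under a different error criterion.
- The row-sum preconditioner can always be made to give condition number $O(\epsilon^{-2}\log^2n)$.

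The regularizations for general buyers are existence results, and we make no claim about the cost of evaluating them. The regularization for networks is an explicit circuit of polynomial size.

### 1.3. Organization

Section 2 states the two main theorems. Section 3 presents the hard buyer, and Section 4 the matching regularizations. Section 5 treats nested CES costs and networks. All proofs are in the appendices.

## 2. Preliminaries and Overview of the Results

Products, powers, exponentials and logarithms of vectors are taken coordinatewise. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.1. Dual functions and their regularizations

Let $\mathcal F_n$ be the set of convex functions $f:\mathbb R^n_{++}\to\mathbb R$ with $f(\alpha p)=f(p)-\log\alpha$ for $\alpha>0$. By standard consumer duality these are exactly the dual functions. Indeed, $e^{-f}$ is positive, homogeneous and quasiconcave, hence concave and nondecreasing. It is the unit cost of $u(x)=\inf_p\langle p,x\rangle e^{f(p)}$. Monotonicity and homogeneity give
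$$-\max_jy_j\le f(e^yp)-f(p)\le-\min_jy_j.\tag{2.1}$$

An **$\epsilon$-regularization** of $f$ is a $C^\infty$ function $\tilde f\in\mathcal F_n$ with $\sup|\tilde f-f|\le\epsilon$. The corresponding utilities differ by a factor of at most $e^\epsilon$. A regularized best response therefore earns at least $e^{-2\epsilon}$ times the buyer's true optimal utility.

For smooth $f$, define the scaled derivatives
$$D^kf(p)[h_1,\dots,h_k]=\nabla^kf(p)[Ph_1,\dots,Ph_k].$$
The *bidding vector* $\gamma=-P\nabla f(p)$ lies in the unit simplex. We write $\Gamma=\operatorname{diag}(\gamma)$ and $H=P\nabla^2f(p)P$. The chain rule gives
$$\frac{d}{dt}\Big|_{t=0}D^mf(e^{tg}p)[h_1,\dots,h_m]=D^{m+1}f[g,h_1,\dots,h_m]+\sum_{i=1}^mD^mf[h_1,\dots,gh_i,\dots,h_m].\tag{2.2}$$

### 2.2. The optimal scaled Lipschitz constants

For $k\ge3$ and $a\in[1,\infty]$, let
$$T_{k,a}(f)=\sup_{p>0,\ \|h\|_a\le1}|D^kf(p)[h,\dots,h]|,\qquad T_{k,a}(n,\epsilon)=\sup_{f\in\mathcal F_n}\ \inf_{\tilde f}\ T_{k,a}(\tilde f).$$
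The infimum is over all $\epsilon$-regularizations of $f$. Inequality (1.1) is the case $k=3$, $a=2$.

**Theorem 2.1 (The critical exponent).** Fix $k\ge3$ and $a\in[1,\infty]$, and put $a_k=2k/(k-2)$. There are $\epsilon_k>0$, depending only on $k$, and $c,C>0$, depending only on $k$ and $a$, such that for all $n\ge2$ and $0<\epsilon\le\epsilon_k$,
$$c\ \le\ \frac{T_{k,a}(n,\epsilon)}{\epsilon^{1-k}\max\{1,\ n^{k/2-1-k/a}\}}\ \le\ C\cdot\begin{cases}1,&a<a_k,\\ \log^{k+1}n,&a=a_k,\\ \log n,&a>a_k.\end{cases}$$

For SLC itself, the critical exponent is $a_3=6$.

### 2.3. The Newton radius

Given smooth dual functions, put $F=\sum_iw_if_i$. For $\mu>0$, consider the barrier model
$$\varphi_\mu(p)=\langle s,p\rangle+F(p)-\mu\sum_j\log p_j .$$
It is strictly convex and, by (2.1), has compact sublevel sets. Let $p_\mu$ be its minimizer, and let
$$p_+=p-\nabla^2\varphi_\mu(p)^{-1}\nabla\varphi_\mu(p).$$
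This is the barrier step of Zhang et al. with the exact Hessian. Their unit supplies are recovered by changing the units of the goods.

Write $\|z\|_A=\langle z,Az\rangle^{1/2}$. The **Newton radius** $\varrho(F,\mu)$ is the supremum of those $\delta\in[0,1)$ for which, at every supply $s$ and price $p$,
$$\|P^{-1}(p_\mu-p)\|_\infty\le\delta\quad\Longrightarrow\quad\|p_+-p_\mu\|_{\nabla^2\varphi_\mu(p)}\le\tfrac12\|p-p_\mu\|_{\nabla^2\varphi_\mu(p)}.$$

**Theorem 2.2 (The optimal Newton radius).** Let $n\ge2$ and $0<\epsilon\le10^{-8}$.

(a) In every market, the buyers have $\epsilon$-regularizations whose budget-weighted sum $F$ satisfies
$$\varrho(F,\mu)\ge\frac{c\,\epsilon}{\sqrt n\,\log(1/(\epsilon\mu))}\qquad\text{for all }\mu\in(0,1/n].$$

(b) There is a buyer, depending only on $n$, such that every $\epsilon$-regularization $\tilde f$ satisfies
$$\varrho(\tilde f,\mu)\le\frac{C\epsilon}{\sqrt n}\qquad\text{for all }\mu\in(0,1/n].$$
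More precisely, for some supply and some $p\ne p_\mu$ within this relative distance, the Newton step leaves at least $9/10$ of the error.

## 3. The Hadamard Buyer and the Lower Bounds

In this section $n\ge2$ is a power of two and $d=n-1$.

### 3.1. The construction

Let $\mathbf 1,v_1,\dots,v_d\in\{\pm1\}^n$ be the columns of a Sylvester–Hadamard matrix. They are mutually orthogonal. The *Hadamard buyer* has the linear utility $\langle\mathbf 1,x\rangle$ and may discard goods freely, but the consumed bundle must satisfy
$$\frac{\langle\mathbf 1,x\rangle}{2n}\le x_j\le\frac{3\langle\mathbf 1,x\rangle}{2n}\quad(j\le n),\qquad|\langle v_i,x\rangle|\le\frac{\langle\mathbf 1,x\rangle}{2\sqrt n}\quad(i\le d).$$

Put $U=n^{-1/2}[v_1,\dots,v_d]$, so that $U^\top U=I$ and $U^\top\mathbf 1=0$. Define
$$Z=\{z\in\mathbb R^d:\|z\|_\infty\le1,\ \|Uz\|_\infty\le1\},\qquad W(y)=\max_{z\in Z}\langle y,z\rangle .$$
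The consumed bundles of utility one are $\frac1n(\mathbf 1-\frac12Uz)$ with $z\in Z$. Hence
$$\chi(p)=\frac{\langle\mathbf 1,p\rangle}{n}-\frac{W(U^\top p)}{2n},\qquad f_{\rm Had}=-\log\chi.\tag{3.1}$$

Clearly $W(y)\le\|y\|_1$. As in the theory of Kashin (1977), this bound has the right order for typical dense vectors.

**Lemma 3.1.** If $\varsigma$ is uniform on $\{\pm1\}^d$, then $\mathbb EW(\varsigma)\ge n/25$.

### 3.2. Dense and sparse price shocks

For $\tau\in(-1,1)^d$, let
$$p(\tau)=\prod_{i=1}^d(\mathbf 1+\tau_iv_i)\in\mathbb R^n_{++}.$$
This map is affine in each $\tau_i$ separately. Given $K\ge1$ and $0<\epsilon\le10^{-7}/K$, set
$$A=4K,\qquad L=100A,\qquad\zeta=400\epsilon,\qquad\theta=\zeta/\sqrt n.$$

We compare two laws for $\tau$, each with independent symmetric coordinates.

- Under the *dense* law, $\tau_i=\pm\theta$.
- Under the *sparse* law, $\tau_i=\pm L\theta$ with total probability $A/L^2$, and $\tau_i=0$ otherwise.

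The sparse shocks have $A$ times the variance of the dense ones. A convex function whose curvature is stable along each $v_i$ would therefore have the larger mean under the sparse law. The Hadamard buyer does the opposite.

**Lemma 3.2.** $\mathbb E_{\rm dense}f_{\rm Had}(p(\tau))-\mathbb E_{\rm sparse}f_{\rm Had}(p(\tau))\ge4\epsilon$.

The gap survives any uniform error of size $\epsilon$. Lindeberg's replacement argument then locates a sharp drop in curvature. A related use of Hadamard matrices, against functions with small derivatives, appears in Raz and Tal (2019).

**Theorem 3.1 (Unavoidable drop in curvature).** Let $K\ge1$ and $0<\epsilon\le10^{-7}/K$. Let $g$ be any convex $C^2$ function on $\mathbb R^n_{++}$ with $\sup|g-f_{\rm Had}|\le\epsilon$. Then there are $p>0$ and $q\ne0$ such that
$$\delta:=\|P^{-1}q\|_\infty\le\frac{320000\,K\epsilon}{\sqrt n}<\frac12$$
and
$$\nabla^2g(p)[q,q]\ \ge\ K\,\langle\nabla g(p+q)-\nabla g(p),q\rangle+\frac{\delta^2}{160000\,\epsilon}.\tag{3.2}$$

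Thus the curvature at one end of a very short segment exceeds $K$ times its average over the segment. This gives the lower bound of Theorem 2.1 and Theorem 2.2(b). We have not optimized the constants.

**Remark 1.** Theorem 6.3 of Zhang et al. asserts that their SLC constant remains valid under homogeneous linear constraints. This is not so. Take $u=(\sqrt{x_0}+\eta\sqrt{x_1}+\eta\sqrt{x_2})^2$ subject to $x_0=x_1+x_2$. The asserted constant is $24$ for every $\eta>0$.

On the feasible set, $x_0\le u\le(1+2\eta)^2x_0$. So as $\eta\to0$, the dual functions converge uniformly to $-\log(p_0+\min\{p_1,p_2\})$. A uniform SLC constant would make the third differences of the limit $O(t^3)$ at step $t$. Across its kink they have order $t$. We do not use that theorem.

## 4. Regularizations with Matching Guarantees

Smoothing must preserve both convexity in $p$ and logarithmic homogeneity. We use two operations that do so.

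### 4.1. Envelopes and multiplicative noise

For a kernel $\omega:\mathbb R^n\to\mathbb R$, let $f_\omega$ be the convex envelope of
$$p\mapsto\inf_{p'>0}\{f(p')+\omega(\log(p/p'))\}.$$
This combines infimal convolution, as in Guzmán and Nemirovski (2015), with the fact that convex envelopes retain upper curvature bounds (cf. Kirchheim and Kristensen 2001).

**Lemma 4.1 (Envelopes).** Let $f\in\mathcal F_n$. In both cases below, $f_\omega\in\mathcal F_n$.

(a) Let $\omega(y)=\|y\|_b^2/(4\eta)$ with $2\le b<\infty$ and $\eta>0$. Then $|f_\omega-f|\le\eta$ and
$$f_\omega(e^hp)+f_\omega(e^{-h}p)-2f_\omega(p)\le\frac{b-1}{2\eta}\|h\|_b^2 .$$

(b) Let $\omega(y)=\sigma^{-1}\log\sum_je^{-\sigma y_j}$ with $\sigma>0$. Then $f\le f_\omega\le f+\sigma^{-1}\log n$, and $f_\omega$ is concave as a function of $p^{-\sigma}$.

The second operation is randomized smoothing (Duchi et al. 2012) in logarithmic prices. Let $\mathcal Nf(p)=\mathbb Ef(e^\xi p)$, where $\xi$ has independent coordinates of one of two kinds.

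- *Bounded noise* has density proportional to $\exp(-1/(1-t^2/\eta^2))$ on $(-\eta,\eta)$. Loginov et al. (2026) also use compactly supported product kernels for functions that are Lipschitz in the maximum norm.
- *Gaussian noise* is centered, with standard deviation $\eta/\sqrt{2\log2n}$.

Let $\pi$ be the joint density of $\xi$, and put $S_g=-\langle g,\nabla\log\pi(\xi)\rangle$.

**Lemma 4.2 (Noise).** For $f\in\mathcal F_n$, the function $\mathcal Nf$ is an $\eta$-regularization of $f$. If $f$ is smooth and $D^1f,\dots,D^mf$ are bounded, then $D^m\mathcal Nf(p)=\mathbb E\,D^mf(e^\xi p)$ and
$$D^{m+1}\mathcal Nf(p)[g,h_1,\dots,h_m]=\mathbb E\big[S_g\,D^mf(e^\xi p)[h_1,\dots,h_m]\big]-\sum_iD^m\mathcal Nf(p)[h_1,\dots,gh_i,\dots,h_m].\tag{4.1}$$

The envelope controls two arguments of a derivative in nearly the maximum norm. Each round of noise controls one more argument in the Euclidean norm. Since derivatives are symmetric, the reciprocal exponents can be averaged. For $k=3$ this gives $\frac13(0+0+\frac12)=\frac16$, which explains the critical exponent.

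### 4.2. The row-sum preconditioner

Homogeneity gives $H\mathbf 1=\gamma$. The row-sum preconditioner of any smooth market is therefore $\sum_iw_i\Gamma_i$, and its quality is governed by comparing $H$ with $\Gamma$.

**Theorem 4.1 (Preconditioning for all buyers).** Let $0<\epsilon\le1$. Every $f\in\mathcal F_n$ has an $\epsilon$-regularization that satisfies, at all prices,
$$\kappa^{-1}\Gamma\preceq H\preceq\kappa\Gamma,\qquad\kappa=1+\frac{2\log n}{\epsilon}.\tag{4.2}$$
Conversely, if an $\epsilon$-regularization of the linear buyer $u=\sum_jx_j$ satisfies $H\preceq\kappa'\Gamma$ at all prices, then $\kappa'\ge1+\frac{\log n}{2\epsilon}$. The same holds for the bound $H\succeq\Gamma/\kappa'$, $\kappa'>0$, and the Leontief buyer $u=\min_jx_j$.

Summing over buyers shows that the preconditioned Hessian has condition number at most $\kappa^2$ on the goods with positive spending. The construction is a concave analogue of the simultaneous convexity and concavity renormings of Banach lattices (Lindenstrauss and Tzafriri 1979, Section 1.d).

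### 4.3. Stability of the Hessian

Our guarantees for Newton steps use a standard criterion (cf. Bach 2010, Cohen et al. 2017).

**Lemma 4.3.** Suppose that, for some $M\ge1$ and all $p,g,h$,
$$|D^3\varphi_\mu(p)[g,h,h]|\le M\|g\|_\infty\,D^2\varphi_\mu(p)[h,h].\tag{4.3}$$
Then $\varrho(F,\mu)\ge1/(5M)$.

To prove Theorem 2.2(a), we add Gaussian noise to the regularization of Theorem 4.1. Jambulapati et al. (2024) proved Hessian stability for additive Gaussian smoothing. Multiplicative noise produces the extra sum in (4.1), which we control with (4.2).

## 5. Further Applications

### 5.1. Nested CES costs

A *nested CES cost* is computed by a finite acyclic circuit whose inputs are the prices. Each gate maps its inputs $\chi_l$ to $(\sum_lc_l\chi_l^\alpha)^{1/\alpha}$, with $c_l>0$ and its own exponent $\alpha\le1$. The case $\alpha=0$ is a weighted geometric mean. The gate's elasticity of substitution is $1-\alpha$.

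**Lemma 5.1.** Let $0\le r\le1\le\sigma$. Suppose all exponents lie in $[-\sigma,r]$ and the depth is at most $\ell\ge1$. Then the dual function $f$ satisfies:

(a) $H\succeq(1-r)\Gamma$;

(b) $|D^3f[g,h,h]|\le12\sigma^2\ell\,\|g\|_\infty\langle\gamma,h^2\rangle$;

(c) $T_{3,\infty}(f)\le12\sigma^2$, whatever the depth.

A CES buyer has a single gate with $\alpha<1$. So Lemmas 5.1 and 4.3 give the first row of the table in Section 1.2.

Nested CES forms are universal approximators when their elasticities are unrestricted (Menzel 2021). Part (c) and the bound $T_{3,\infty}\ge c\sqrt n/\epsilon^2$ from Appendix A.4 show what this universality costs.

**Corollary 5.1.** Let $n\ge2$ be a power of two and let $\epsilon$ be below an absolute constant. Any nested CES cost within a factor $e^{\pm\epsilon}$ of the cost $\chi$ in (3.1) has a gate of elasticity at least $c\,n^{1/4}/\epsilon$, regardless of its size and depth.

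### 5.2. Buyers of network flow

Let the goods be the $n$ edges of a directed graph. A *flow buyer* has two distinct terminals joined by a directed path. The buyer's utility is the maximum flow between them under the purchased capacities. The unit cost is then the shortest-path distance.

**Theorem 5.1 (Flow markets allow long steps).** Let $0<\epsilon\le1$. Every flow buyer has an $\epsilon$-regularization, given by a nested CES circuit of size polynomial in $n$, with $T_{3,\infty}\le C\epsilon^{-2}\log^4n$. Every market of these regularized buyers satisfies $\varrho(F,\mu)\ge c\,\epsilon^3/\log^7n$ for all $\mu>0$.

We obtain the circuit by replacing the operations of repeated squaring with CES gates. Smoothing a dynamic program gate by gate is a known device (Mensch and Blondel 2018). Kumabe and Yoshida (2023) use recursion on intermediate vertices for a different notion of shortest-path stability.

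## 6. Conclusion

After regularization, Euclidean SLC and the row-sum preconditioner are available for all concave homogeneous utilities. Stability under large simultaneous price changes is not. Buyers of network flow retain it up to logarithms, but one buyer with linear constraints can force a Newton radius of order $\epsilon/\sqrt n$.

The radius is a worst case over supplies and starting prices. We do not show that a central path meets many bad points, so we obtain no lower bound on iteration counts. The logarithmic gaps for $a\ge a_k$ also remain open. It would be interesting to know whether buyers with assignment constraints behave like flow buyers or like the Hadamard buyer.

## Appendix A. Analysis of the Hadamard Buyer

### A.1. Proof of Lemma 3.1

We use two classical results.

- Every section of a cube $[-1,1]^m$ by a $d$-dimensional linear subspace has $d$-volume at least $2^d$ (Vaaler 1979).
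- A symmetric convex body $Z\subset\mathbb R^d$ and its polar satisfy $\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le(\operatorname{vol}B_2^d)^2\le(2\pi e/d)^d$ (Santaló 1949).

The map $z\mapsto(z,Uz)$ multiplies lengths by $\sqrt2$ and sends $Z$ onto such a section of $[-1,1]^{d+n}$. Hence $\operatorname{vol}Z\ge2^{d/2}$.

Let $y$ be uniform on $[-1,1]^d$. Since $\{W\le t\}=tZ^\circ$,
$$\Pr(W(y)\le t)\le2^{-d}t^d\operatorname{vol}Z^\circ\le(t/t_0)^d,\qquad t_0=\frac{\sqrt2\,d}{\pi e}.$$
Integrating the tail over $[0,t_0]$ and using $d\ge n/2$ gives
$$\mathbb EW(y)\ge\frac{t_0d}{d+1}=\frac{\sqrt2\,d^2}{\pi e\,n}\ge\frac n{25}.$$
Given $y$, draw independent signs $\varsigma_i$ with means $y_i$. Then $\varsigma$ is uniform on $\{\pm1\}^d$, and Jensen's inequality gives $\mathbb EW(\varsigma)\ge\mathbb EW(y)$. ∎

### A.2. Proof of Lemma 3.2

The parameters satisfy $A\zeta\le1/4000$ and $L\zeta\le1/40$. Let $\Lambda=\sum_i\mathbb E\tau_i^2$. Then $\Lambda\le\zeta^2$ under the dense law, and $\Lambda\le A\zeta^2\le1$ under the sparse law.

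Put $R=p(\tau)-\mathbf 1-\sqrt n\,U\tau$. Distinct multilinear monomials in $\tau$ are orthogonal, so for each $j$,
$$\mathbb E(p_j(\tau)-1)^2=(1+\Lambda/d)^d-1\le2\Lambda,\qquad\mathbb ER_j^2=(1+\Lambda/d)^d-1-\Lambda\le\Lambda^2 .$$

Formula (3.1) defines $\chi$ on all of $\mathbb R^n$. It satisfies
$$|\chi(p)-\chi(p')|\le\frac3{2n}\|p-p'\|_1,\qquad\chi(\mathbf 1+\sqrt n\,U\tau)=1-\frac{W(\tau)}{2\sqrt n}.$$
Abbreviating $\chi(p(\tau))$ to $\chi$, we obtain
$$\mathbb E\Big|1-\chi-\frac{W(\tau)}{2\sqrt n}\Big|\le\frac32\Lambda,\qquad\mathbb E(1-\chi)^2\le\frac92\Lambda.\tag{A.1}$$

*Dense law.* The inequality $-\log\chi\ge1-\chi$, together with (A.1) and Lemma 3.1, gives
$$\mathbb E_{\rm dense}f_{\rm Had}\ge\frac\zeta{50}-\frac32\zeta^2 .$$

*Sparse law.* We have $\mathbb EW(\tau)\le\mathbb E\|\tau\|_1\le nA\theta/L$. So (A.1) gives $\mathbb E(1-\chi)\le\zeta/200+\frac32A\zeta^2$.

Each $v_i$ has equally many entries of each sign. By the arithmetic–geometric mean inequality,
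$$\chi\ge\frac{\langle\mathbf 1,p(\tau)\rangle}{2n}\ge\frac12\prod_i(1-\tau_i^2)^{1/2}\ge\frac12(1-L^2\zeta^2)^{1/2}\ge\frac13 .$$
Thus $-\log\chi\le1/\chi-1\le(1-\chi)+3(1-\chi)^2$, and
$$\mathbb E_{\rm sparse}f_{\rm Had}\le\frac\zeta{200}+15A\zeta^2 .$$

The difference of the two means is at least $3\zeta/200-17A\zeta^2\ge\zeta/100=4\epsilon$. ∎

### A.3. Proof of Theorem 3.1

By Lemma 3.2, the dense mean of $g(p(\tau))$ exceeds the sparse mean by at least $2\epsilon$. Change the laws of the coordinates from dense to sparse, one at a time. Some change, say of $\tau_i$, lowers the mean by at least $2\epsilon/n$. The same then holds conditionally on some fixed values of the other coordinates.

For those values, put
$$\bar p=\prod_{l\ne i}(\mathbf 1+\tau_lv_l),\qquad\psi(t)=g\big(\bar p(\mathbf 1+tv_i)\big).$$
The function $\psi$ is convex on $(-1,1)$. Define
$$Q(t)=\frac{\psi(t)+\psi(-t)-2\psi(0)}{t^2}=\int_{-t}^t\frac{t-|x|}{t^2}\,\psi''(x)\,dx.$$
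The conditional drop in the mean equals $\frac12\theta^2\big(Q(\theta)-AQ(L\theta)\big)$. Therefore
$$Q(\theta)\ge4K\,Q(L\theta)+\frac{4\epsilon}{n\theta^2}=4K\,Q(L\theta)+\frac1{40000\,\epsilon}.\tag{A.2}$$

Since $Q(\theta)$ is an average of $\psi''$, some $t_1\in[-\theta,\theta]$ has $\psi''(t_1)\ge Q(\theta)$. Replacing $v_i$ by $-v_i$ if necessary, assume $t_1\le0$. Let $t_2=L\theta/2$ and $\lambda=t_2-t_1\in[L\theta/2,L\theta]$.

On $[t_1,t_2]$, the kernel of $Q(L\theta)$ is at least $1/(2L\theta)\ge1/(4\lambda)$. As $\psi''\ge0$,
$$Q(L\theta)\ge\frac{\psi'(t_2)-\psi'(t_1)}{4\lambda}.$$
Multiplying (A.2) by $\lambda^2$ now gives
$$\lambda^2\psi''(t_1)\ge K\lambda\big(\psi'(t_2)-\psi'(t_1)\big)+\frac{\lambda^2}{40000\,\epsilon}.$$

Take $p=\bar p(\mathbf 1+t_1v_i)$ and $q=\lambda\bar pv_i$. Then $\delta\le2\lambda\le2L\theta=320000K\epsilon/\sqrt n$, and (3.2) follows. ∎

### A.4. Proof of the lower bound in Theorem 2.1

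Let $n$ be arbitrary, and let $\nu\in[2,n]$ be a power of two. Take the Hadamard buyer on the first $\nu$ goods, and let $\tilde f$ be any $\epsilon$-regularization.

By equivalence of norms, there is $K=K(k)\ge1$ such that $|\Pi(0)|\le K\int_0^1|\Pi|$ for all polynomials $\Pi$ of degree at most $k-3$. Set $\epsilon_k=10^{-7}/K$. Apply Theorem 3.1 to $\tilde f$ with the other $n-\nu$ prices fixed at one, and pad $q$ with zeros.

Put $\phi(t)=\nabla^2\tilde f(p+tq)[q,q]\ge0$ for $t\in[0,1]$. Since $\|q/(p+tq)\|_a\le2\delta\nu^{1/a}$,
$$|\phi^{(k-2)}(t)|\le B:=T_{k,a}(\tilde f)\,(2\delta\nu^{1/a})^k .$$
Let $\Pi$ be the Taylor polynomial of $\phi$ at zero of degree $k-3$. Then $|\phi-\Pi|\le B$ on $[0,1]$, so
$$\phi(0)=\Pi(0)\le K\int_0^1\phi+KB.$$
Comparison with (3.2) yields $KB\ge\delta^2/(160000\epsilon)$. Using $\delta\le CK\epsilon/\sqrt\nu$, we get
$$T_{k,a}(\tilde f)\ge c_k\,\epsilon^{1-k}\,\nu^{k/2-1-k/a}.$$
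Choosing $\nu=2$, and then choosing $\nu>n/2$, gives the two terms of the maximum. ∎

### A.5. Proof of Theorem 2.2(b)

Use the buyer of A.4 with $\nu>n/2$, and obtain $p,q$ from Theorem 3.1 with $K=10$. Let $G=\tilde f-\mu\sum_j\log p_j$ and $h=P^{-1}q$.

The barrier contributes $\mu\sum_jh_j^2/(1+h_j)\le2\delta^2$ to $\langle\nabla G(p+q)-\nabla G(p),q\rangle$. Its contribution to the Hessian is positive definite. Since $1/(160000\epsilon)\ge20$, inequality (3.2) gives
$$\nabla^2G(p)[q,q]\ge10\,\langle\nabla G(p+q)-\nabla G(p),q\rangle.$$

Choose the supply $s=-\nabla G(p+q)$. It is positive because $\tilde f$ is nonincreasing and $\mu>0$. Then $p_\mu=p+q$.

With $J=\nabla^2G(p)$, the Newton displacement is $z=J^{-1}(\nabla G(p+q)-\nabla G(p))$. So $\langle Jz,q\rangle\le\frac1{10}\|q\|_J^2$. By Cauchy–Schwarz,
$$\|p_+-p_\mu\|_J=\|q-z\|_J\ge\frac{\langle J(q-z),q\rangle}{\|q\|_J}\ge\frac9{10}\|q\|_J.\qquad∎$$

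## Appendix B. Proofs for the Regularizations

### B.1. Proof of Lemma 4.1

Let $f_0$ be the function whose convex envelope is $f_\omega$. Rescaling $p'$ shows that $f_0$ is logarithmically homogeneous, and its envelope inherits this property.

The choice $p'=p$ bounds $f_0$ from above, and (2.1) bounds it from below. This gives $f-\eta\le f_0\le f$ in case (a), and $f\le f_0\le f+\sigma^{-1}\log n$ in case (b). Since $f$ is convex, $f_\omega$ obeys the same bounds. In particular $f_\omega\in\mathcal F_n$.

Write the points of a convex decomposition of $p$ as $c^lp$, with positive vectors $c^l$. Then
$$f_\omega(p)=\inf\sum_l\lambda_l\big[f(p^l)+\omega(\log(c^lp/p^l))\big].\tag{B.1}$$
The infimum is over finite families with $\lambda_l\ge0$, $\sum_l\lambda_l=1$, $\sum_l\lambda_lc^l=\mathbf 1$ and $p^l>0$. This index set does not depend on $p$.

For (a), use the inequality of Ball et al. (1994), valid for $2\le b<\infty$:
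$$\|y+h\|_b^2+\|y-h\|_b^2\le2\|y\|_b^2+2(b-1)\|h\|_b^2 .$$
Every sum in (B.1) therefore satisfies the stated bound on second differences. Evaluating a nearly optimal sum for $p$ at $e^{\pm h}p$ transfers the bound to the infimum.

For (b), every sum in (B.1) is concave in $p^{-\sigma}$, and so is their infimum. ∎

### B.2. Proof of Lemma 4.2

The class $\mathcal F_n$ is closed under rescaling of coordinates and under averaging. Both kinds of noise satisfy $\mathbb E\|\xi\|_\infty\le\eta$, so (2.1) gives $|\mathcal Nf-f|\le\eta$. In logarithmic prices, $\mathcal Nf$ is the convolution of a Lipschitz function with a Schwartz function, and is therefore smooth.

The scaled derivatives of $p\mapsto f(e^\xi p)$ are those of $f$ evaluated at $e^\xi p$. Their boundedness permits differentiation under the expectation. With $X(y)=D^mf(e^y)[h_1,\dots,h_m]$, this gives
$$D^m\mathcal Nf(e^y)[h_1,\dots,h_m]=\int X(y')\,\pi(y'-y)\,dy'.$$
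Differentiating in $y$ along $g$ and applying (2.2) proves (4.1). ∎

### B.3. Proof of the upper bound in Theorem 2.1

Let $\eta=\epsilon/k$ and $b\in[2,\infty)$. Take $f_\omega$ from Lemma 4.1(a). Using bounded noise, define $f_2=\mathcal Nf_\omega$ and $f_{m+1}=\mathcal Nf_m$. Then $f_k$ is an $\epsilon$-regularization of $f$.

*Mixed bounds.* The bound on second differences survives averaging. By (2.2),
$$0\le D^2f_2[h,h]=\frac{d^2}{dt^2}\Big|_{t=0}f_2(e^{th}p)+\langle\gamma,h^2\rangle\le\frac b\eta\|h\|_b^2 .$$
Cauchy–Schwarz gives $|D^2f_2[h_1,h_2]|\le(b/\eta)\|h_1\|_b\|h_2\|_b$.

The coordinates of $\nabla\log\pi(\xi)$ are independent and centered, with variance $C/\eta^2$. So $\mathbb E|S_g|\le C\|g\|_2/\eta$. Also, multiplication by $g$ increases any $\ell_r$ norm by a factor of at most $\|g\|_2$. Induction with (4.1) yields
$$|D^kf_k[h_1,\dots,h_k]|\le C_k\,b\,\epsilon^{1-k}\,\|h_1\|_b\|h_2\|_b\prod_{i\ge3}\|h_i\|_2.\tag{B.2}$$

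*Averaging the exponents.* Let $\|h\|_a\le1$, and rank its coordinates by decreasing absolute value. For $0\le l\le\log_2n$, let $h^{(l)}$ keep the coordinates with ranks in $[2^l,2^{l+1})$. Its entries are at most $2^{-l/a}$ in absolute value. Hence $\|h^{(l)}\|_r\le2^{l(1/r-1/a)}$ for every $r\ge1$.

By symmetry, (B.2) holds for every ordering of the arguments. The geometric mean over all orderings gives
$$|D^kf_k[h^{(l_1)},\dots,h^{(l_k)}]|\le C_kb\,\epsilon^{1-k}\prod_i2^{l_i\beta},\qquad\beta=\frac1{a_k}-\frac1a+\frac2{kb}.$$
By multilinearity,
$$T_{k,a}(f_k)\le C_kb\,\epsilon^{1-k}\Big(\sum_{0\le l\le\log_2n}2^{l\beta}\Big)^k .$$

If $a<a_k$, choose a constant $b$ for which $\beta<0$. The sum is then bounded independently of $n$.

Otherwise choose $b=2+\log n$, so that $2^{2l/(kb)}\le e$. The sum is $O(\log n)$ if $a=a_k$, and $O(n^{1/a_k-1/a})$ if $a>a_k$. Since $k/a_k=k/2-1$, the three bounds follow. ∎

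### B.4. Proof of Theorem 4.1

For smooth $\tilde f$ and $\alpha\ne0$,
$$\frac{d^2}{dt^2}\Big|_{t=0}\tilde f\big(p(\mathbf 1+\alpha th)^{1/\alpha}\big)=H[h,h]-(1-\alpha)\langle\gamma,h^2\rangle .$$
Let $\sigma>0$ and $r=\sigma/(1+\sigma)$. The identity gives two equivalences.

- $H\succeq\Gamma/(1+\sigma)$ holds everywhere exactly when $\tilde f$ is convex in $p^r$.
- $H\preceq(1+\sigma)\Gamma$ holds everywhere exactly when $\tilde f$ is concave in $p^{-\sigma}$.

*Construction.* Take $\sigma=2\log n/\epsilon$. Let $u$ be the utility associated with $f$, and define
$$g(z)=-\log\inf\{\langle z,x^r\rangle:x\ge0,\ u(x)\ge1\}.$$
The inequalities $\|y\|_1\le\|y\|_r\le n^{1/\sigma}\|y\|_1$ give
$$f(p)-\frac\epsilon2\le\frac{g(p^r)}r\le f(p).$$
In particular $g$ is finite, and so $g\in\mathcal F_n$.

Apply Lemma 4.1(b) to $g$ with parameter $\sigma/r$, and put $f_1(p)=g_\omega(p^r)/r$. Then $|f_1-f|\le\epsilon/2$. The function $f_1$ is convex in $p^r$, concave in $p^{-\sigma}$, and logarithmically homogeneous. It is also convex in $p$, because $g_\omega$ is convex and nonincreasing.

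Multiplication of $p$ by $e^\xi$ acts linearly on both $p^r$ and $p^{-\sigma}$. So $\tilde f=\mathcal Nf_1$, with $\eta=\epsilon/2$, keeps these properties. This proves (4.2).

*Lower bounds.* Suppose the relevant inequality holds with $\kappa'\le1+\sigma$ for some $\sigma>0$. It suffices to show that $\sigma\ge\log n/(2\epsilon)$. Write $\mathbf 1/n$ as the average of $n$ positive vectors that tend to the unit vectors.

For the linear buyer, use the variable $z=p^{-\sigma}$, in which $f=\sigma^{-1}\log\max_jz_j$. Concavity of $\tilde f$ in $z$ gives $-\sigma^{-1}\log n+\epsilon\ge-\epsilon$.

For the Leontief buyer, use $z=p^r$, in which $f=-\log\sum_jz_j^{1/r}$. Convexity of $\tilde f$ in $z$ gives $\sigma^{-1}\log n-\epsilon\le\epsilon$. ∎

### B.5. Proof of Lemma 4.3

Let $q=p_\mu-p$, $\delta=\|P^{-1}q\|_\infty\le1/(5M)$, and $J_t=\nabla^2\varphi_\mu(p+tq)$. For $z\neq0$ and $t\in[0,1]$, condition (4.3) gives
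$$\Big|\frac d{dt}\log J_t[z,z]\Big|\le\frac{M\delta}{1-\delta}\le\frac14 .$$
Hence $e^{-1/4}J_0\preceq J_t\preceq e^{1/4}J_0$. Since
$$p_+-p_\mu=J_0^{-1}\int_0^1(J_t-J_0)q\,dt,$$
we obtain $\|p_+-p_\mu\|_{J_0}\le(e^{1/4}-1)\|q\|_{J_0}\le\frac12\|q\|_{J_0}$. ∎

### B.6. Proof of Theorem 2.2(a)

Apply Theorem 4.1 to each buyer with accuracy $\epsilon/2$, so that $\kappa=1+4\log n/\epsilon$. Let $F_0$ be the budget-weighted sum. Then apply Gaussian noise with $\eta=\epsilon/2$ to each buyer. The new sum is $F=\mathcal NF_0$. Both $F_0$ and $F$ satisfy $\kappa^{-1}\Gamma\preceq H\preceq\kappa\Gamma$, since these inequalities survive averaging.

Fix $p$, $g$ and $h$ with $\|h\|_2=1$. Put
$$X=D^2F_0(e^\xi p)[h,h]\in[0,\kappa],\qquad V=D^2\varphi_\mu(p)[h,h]=\mathbb EX+\mu.$$
By (4.1),
$$D^3\varphi_\mu[g,h,h]=\mathbb E[S_gX]-2D^2F[gh,h]-2\mu\langle g,h^2\rangle .$$

For the first term, let $\lambda=\log(8\kappa/\mu)\ge\max\{2,\log2n\}$. The variable $S_g$ is centered Gaussian with standard deviation $\|g\|_2\sqrt{2\log2n}/\eta$. So $\|S_g\|_{L_\lambda}\le C\lambda\|g\|_2/\epsilon$. Hölder's inequality and $V\ge\mu$ give
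$$\mathbb E|S_gX|\le(\mathbb EX)^{1-1/\lambda}\kappa^{1/\lambda}\|S_g\|_{L_\lambda}\le V(\kappa/\mu)^{1/\lambda}\|S_g\|_{L_\lambda}\le\frac{C\lambda}\epsilon\|g\|_2V.$$

For the second term, the spectral bounds give $D^2F[gh,gh]\le\kappa^2\|g\|_\infty^2D^2F[h,h]$. By Cauchy–Schwarz, $|D^2F[gh,h]|\le\kappa\|g\|_\infty V$. The third term is at most $2\|g\|_\infty V$ in absolute value.

Finally, $\|g\|_2\le\sqrt n\|g\|_\infty$, $\kappa\le C\lambda/\epsilon$ and $\lambda\le C\log(1/(\epsilon\mu))$. Thus (4.3) holds with $M=C\sqrt n\log(1/(\epsilon\mu))/\epsilon$, and Lemma 4.3 applies. ∎

## Appendix C. Proofs for Further Applications

### C.1. Proof of Lemma 5.1

Let $Y$ be the logarithm of a gate's output, as a function of logarithmic prices. Let $Y_l$ be the corresponding functions for its inputs. Expectations below are over $l$, with probabilities proportional to $c_l\chi_l^\alpha$. Differentiation gives
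$$\begin{aligned}
Y'[h]&=\mathbb EY_l'[h],\\
Y''[g,h]&=\mathbb EY_l''[g,h]+\alpha\operatorname{Cov}(Y_l'[g],Y_l'[h]),\\
Y'''[g,h,h]&=\mathbb EY_l'''[g,h,h]+\alpha\operatorname{Cov}(Y_l'[g],Y_l''[h,h])+2\alpha\operatorname{Cov}(Y_l'[h],Y_l''[g,h])\\
&\qquad+\alpha^2\,\mathbb E\big[(Y_l'[g]-Y'[g])(Y_l'[h]-Y'[h])^2\big].
\end{aligned}\tag{C.1}$$

At every gate, $\gamma=\nabla Y$ is a probability vector. Put $m(h)=\langle\gamma,h^2\rangle$, so that $m(h)=\mathbb Em_l(h)$. Induction and the law of total variance give
$$-\sigma\operatorname{Var}_\gamma(h)\le Y''[h,h]\le r\operatorname{Var}_\gamma(h).$$
In particular,
$$|Y'[h]|\le\sqrt{m(h)},\qquad|Y''[g,h]|\le\sigma\sqrt{m(g)m(h)}.\tag{C.2}$$

At the output gate, (2.2) gives
$$\begin{aligned}D^2f[h,h]&=m(h)-Y''[h,h],\\ D^3f[g,h,h]&=-Y'''[g,h,h]+Y''[g,h^2]+2Y''[gh,h]-2Y'[gh^2].\end{aligned}\tag{C.3}$$
The first line proves (a).

*Part (b).* Let $\|g\|_\infty\le1$ and $m=m(h)$. By (C.2), each of the last three terms in (C.1) is at most $2\sigma^2m$ in absolute value. Induction on depth gives $|Y'''[g,h,h]|\le6\sigma^2\ell m$.

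Likewise $|\operatorname{Cov}(Y_l'[g],Y_l'[h^2])|\le2m$, so $|Y''[g,h^2]|\le2\sigma\ell m$. Substituting in (C.3),
$$|D^3f[g,h,h]|\le(6\sigma^2\ell+2\sigma\ell+2\sigma+2)m\le12\sigma^2\ell m.$$

*Part (c).* Take all derivatives along one $h$ with $\|h\|_\infty\le1$. Then $|Y'|\le1$ and $|Y''|\le\sigma$ at every gate. Put $V_1=\operatorname{Var}(Y_l')$ and $V_2=\operatorname{Var}(Y_l'')$.

Since $Y''=\mathbb EY_l''+\alpha V_1$,
$$V_2\le\mathbb E(Y_l'')^2-(Y'')^2+2\sigma^2V_1 .$$
By (C.1),
$$|Y'''|\le\mathbb E|Y_l'''|+3\sigma\sqrt{V_1V_2}+2\sigma^2V_1\le\mathbb E|Y_l'''|+V_2+5\sigma^2V_1 .$$
Also $V_1=\mathbb E(Y_l')^2-(Y')^2$. Together these show that
$$\Psi=|Y'''|+(Y'')^2+7\sigma^2(Y')^2$$
satisfies $\Psi\le\mathbb E\Psi_l$. At the price inputs, $\Psi\le7\sigma^2$. Hence $|Y'''|\le7\sigma^2$ at the output, and (C.3) gives $T_{3,\infty}(f)\le7\sigma^2+3\sigma+2\le12\sigma^2$. ∎

### C.2. Proof of Theorem 5.1

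Delete isolated vertices, so that at most $2n$ remain. For distinct vertices $i,j$, let $d_t(i,j)$ be the least price of a path from $i$ to $j$ with at most $2^t$ edges. Then $d_0(i,j)$ is a minimum of edge prices, and
$$d_{t+1}(i,j)=\min\Big(\{d_t(i,j)\}\cup\{d_t(i,v)+d_t(v,j):v\ne i,j\}\Big).$$
Terms for which no path exists are omitted. For $t_*=\lceil\log_2n\rceil$, the function $d_{t_*}$ is the shortest-path distance.

Set
$$\sigma=\frac{(t_*+1)\log2n}{\epsilon},\qquad r=\frac\sigma{1+\sigma}.$$
Replace each minimum by a gate of exponent $-\sigma$ and each sum by a gate of exponent $r$, with all weights equal to one. The circuit has polynomial size and depth at most $\ell=2t_*+1$.

A minimum has at most $2n$ terms, so its replacement changes it by a factor in $[(2n)^{-1/\sigma},1]$. The replacement of a sum changes it by a factor in $[1,2^{1/\sigma}]$. All gates are monotone and homogeneous. The ratio of the output to the distance therefore lies in
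$$\big[(2n)^{-(t_*+1)/\sigma},\ 2^{t_*/\sigma}\big]\subset[e^{-\epsilon},e^\epsilon].$$
So the circuit defines an $\epsilon$-regularization $\tilde f$. Lemma 5.1(c) gives $T_{3,\infty}(\tilde f)\le12\sigma^2\le C\epsilon^{-2}\log^4n$.

Parts (a) and (b) of the same lemma give
$$|D^3\tilde f[g,h,h]|\le M\|g\|_\infty D^2\tilde f[h,h],\qquad M=12\sigma^2(1+\sigma)\ell\le C\epsilon^{-3}\log^7n.$$
The logarithmic barrier satisfies this inequality with constant $2$, and the inequality is preserved by nonnegative sums. Thus (4.3) holds for $\varphi_\mu$, and Lemma 4.3 gives the bound on the Newton radius. ∎
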